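# A Short Proof of the Approximation Bounds for Directed Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Directed Steiner tree problem we seek a cheapest arborescence joining a root to $k$ terminals in a digraph on $n$ vertices. Charikar et al. stated that, for every fixed integer $i>1$ and given the metric closure, a ratio of $i(i-1)k^{1/i}$ is achievable in time $O(n^ik^{2i})$. Their proof combines a recursive greedy algorithm with a height reduction lemma whose bound was later corrected by a factor of order $i$. We give a short, self-contained proof of the bounds as originally stated, including the version in which any $k$ of the given terminals may be chosen. The algorithm fixes a price per terminal, tries each vertex once in each recursive call, and keeps a subtree if its terminals pay for the edge leading to it. A single induction replaces both the height reduction lemma and the density analysis. For every $i\ge2$ it gives ratio $2(i+1)^3k^{1/(i+1)}$ in time $O(n^ik\log(ik))$. The stated theorem follows for fixed $i$ by solving instances with boundedly many terminals exactly. A second short recursion gives their quasi-polynomial bound, ratio $O(\log^2k)$ in time $O(n^{3\log k})$.

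## 1 Introduction

An instance of the Directed Steiner tree problem consists of a digraph with nonnegative edge costs, a root $r$, and $k$ terminals. A solution is a tree directed away from $r$ that contains the terminals, and its cost is to be minimized.

Zelikovsky [17] obtained an $O(k^\epsilon)$ approximation for acyclic graphs. Charikar, Chekuri, Cheung, Dai, Goel, Guha and Li [4] treated all digraphs, with a recursion related to that of Kortsarz and Peleg [12]. Their main theorem asserts ratio $i(i-1)k^{1/i}$ in time $O(n^ik^{2i})$ for fixed $i>1$. Taking $i=\log k$, they also deduce ratio $O(\log^2k)$ in time $O(n^{3\log k})$.

Their proof first quotes a height reduction lemma, which replaces the optimum by a tree with $i$ levels. A recursive greedy algorithm then competes with this tree. It repeatedly tries every vertex and every number of terminals, and selects the subtree of least cost per terminal. The analysis examines each recursive call at a carefully chosen intermediate moment. The factor $k^{1/i}$ quoted for height reduction was later corrected to $O(ik^{1/i})$ [11]. The argument therefore establishes only $O(i^3k^{1/i})$ and $O(\log^3k)$; see [9, 10].

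Other proofs round a relaxation on layered graphs [16, 15], and still need height reduction for general graphs. Hajiaghayi and Yun [10] obtain $O(i^3k^{1/i})$ in time $n^{i+O(1)}$ by multiplicative weights and derandomized rounding. Belgi and Nutov [2] improve the ratio to $O(i^2k^{1/i})$ for all $i\le\lceil\log k\rceil$, and also report a short proof for the larger time bound $n^{O(i)}$. These statements leave the constant in the ratio and the exact exponent of $n$ unspecified. In quasi-polynomial time, ratio $O(\log^2k/\log\log k)$ is known [9, 7].

In this paper we replace the greedy choice by a fixed acceptance test. The recursion compares no densities, guesses no terminal counts, and makes one pass over the vertices. Its analysis (Lemma 2) uses only the final outcome of each call and applies directly to a tree of any height. On the metric closure we obtain ratio $2(i+1)^3k^{1/(i+1)}$ in time $O(n^ik\log(ik))$ for every $i\ge2$.

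This is stronger than the theorem of [4] once $k$ exceeds a constant depending on $i$. A standard exact algorithm handles smaller $k$, at the expense of a very large constant, depending on $i$, in the running time. Because of that constant we cannot substitute $i=\log k$, and we prove the $O(\log^2k)$ bound separately. We establish the bounds of [4] for new algorithms, and make no claim about the algorithm of [4] itself.

Several ingredients are borrowed. Recursion over intermediate vertices comes from [12, 4], and cutting a tree into pieces with many terminals is the idea behind height reduction [17, 11]. Prices on terminals are familiar from prize-collecting problems [8], and geometric thresholds are a known substitute for greedy selection [1]. The exact algorithm combines [6] and [13], and the quasi-polynomial recursion adapts [5, 7]. Our contribution is the one-pass recursion and its direct analysis.

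Section 2 reduces the problem to a search at a fixed price. Section 3 proves the main theorem, and Section 4 proves the quasi-polynomial bound. No external result is needed in the proofs.

## 2 Preliminaries

As in [4], the input is the metric closure. Thus $c(u,v)\in[0,\infty]$ is the distance from $u$ to $v$, and $c(v,v)=0$. We write $V$ for the vertex set, $n=|V|$, and $c(H)$ for the total cost of an edge set $H$. Trees are directed away from their roots and have finite cost. Arithmetic operations take unit time, and logarithms are binary.

**Definition 1** *Given a root $r$ and a set $X\subseteq V$ of at least $k$ terminals,* D-STEINER$(k,r,X)$ *asks for a cheapest tree rooted at $r$ that contains at least $k$ terminals.*

The Directed Steiner tree problem is the case $|X|=k$. We assume that a solution exists, and that $k\ge2$, since $k=1$ asks only for the nearest terminal. Fix an optimal tree $T_{OPT}$, of cost $C_{OPT}$. It suffices to find a cheap edge set that reaches $k$ terminals from $r$, since a graph search extracts a tree from it.

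**Definition 2** *A* state *is a set $S\subseteq X$ with $|S|\le k$. A set $M\subseteq X$ is* open *for $S$ if $M\cap S=\emptyset$ and $|M|+|S|\le k$. An* extension *of $S$ from $v$ is a pair $(H,S')$, where $S'\supseteq S$ is a state and the edge set $H$ reaches all of $S'\setminus S$ from $v$. Its* gain *is $|S'\setminus S|$.*

The state records the terminals collected so far. To *claim* a vertex $v$ means to add it to the state if $\{v\}$ is open, and otherwise to do nothing. We use two immediate facts.

**(F1)** If $M$ is open for $S$, then every subset of $M$ is open for every subset of $S$.

**(F2)** If $M$ is open for $S$ and a state $S'\supseteq S$ has $g$ more terminals, then some subset of $M$ of size at least $|M|-g$ is open for $S'$.

For (F2), delete $\min\{g,|M|\}$ members of $M$, including all those in $S'$. Note also that for every state $S$ and every $t\le k-|S|$, the tree $T_{OPT}$ contains a set of size $t$ that is open for $S$.

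**Definition 3** *Let $\alpha\ge1$, and let $\beta(t)\ge1$ for $1\le t\le k$. An* $(\alpha,\beta)$-priced procedure *takes a price $\lambda>0$ and a state $S$, and returns an extension $(H,S')$ from $r$ such that*

$$c(H)\le\alpha\lambda\,|S'\setminus S|\qquad\text{and}\qquad \lambda t\le\beta(t)\,C_{OPT}\quad\text{for all }1\le t\le k-|S'|.$$

The next lemma is the usual charging argument for set cover.

**Lemma 1** *With $O(\log(k\beta(1)))$ calls to an $(\alpha,\beta)$-priced procedure we can approximate* D-STEINER$(k,r,X)$ *within a factor of $2\alpha\sum_{t=1}^k\beta(t)/t$.*

**Proof:** Let $\Delta$ be the distance from $r$ to its $k$th nearest terminal, so that $\Delta\le C_{OPT}\le k\Delta$. If $\Delta=0$, join $r$ directly to its $k$ nearest terminals. Otherwise start from the empty state and call the procedure at prices $\Delta/k,\,2\Delta/k,\,4\Delta/k,\dots$, passing the state along, until it has $k$ members. Output all the returned edges. A call that does not finish has $\lambda\le\beta(1)k\Delta$, which bounds the number of calls.

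Number the collected terminals $k,k-1,\dots,1$ in order of arrival. Suppose terminal $t$ arrives at price $\lambda$. If this is the first call, then $\lambda\le C_{OPT}/k$. Otherwise the call at price $\lambda/2$ ended at least $t$ terminals short. In both cases $\lambda\le2\beta(t)C_{OPT}/t$. Charging $\alpha\lambda$ to each terminal pays for all the edges. ■

## 3 Directed Steiner Tree

Think of each terminal as offering $\lambda$ towards one edge at each level of the recursion. Standing at $v$, we try a vertex $u$ by running the next level from $u$. We keep the result if the newly collected terminals pay for the edge $(v,u)$, and otherwise we discard it. Kept trials are cheap by construction. A discarded trial gives up at most $c(v,u)/\lambda$ terminals, and we will charge this loss to the path from $v$ to $u$ in the optimum.

Figure 1 gives the algorithm. The price $\lambda$ is the same throughout, and states are passed by value.

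> 1. $H\leftarrow\emptyset$
> 2. **if** $j=0$ **then** claim $v$ and **return** $(H,S)$
> 3. **for** each $u\in V$, including $v$, in any order
> 4. &emsp; $(H',S')\leftarrow P_{j-1}(u,S)$
> 5. &emsp; **if** $\lambda\,|S'\setminus S|>c(v,u)$ **then** $H\leftarrow H\cup H'\cup\{(v,u)\}$ and $S\leftarrow S'$
> 6. **return** $(H,S)$

Figure 1: Algorithm $P_j(v,S)$

Each edge $(v,u)$ added in line 5 costs less than $\lambda$ times the gain of its trial. Hence, by induction, $P_j(v,S)$ returns an extension from $v$ whose gain $g$ satisfies

$$c(H)\le j\lambda g. \tag{1}$$

The main lemma says that the terminals left behind are expensive for every tree. A vertex is *below* an edge if its path from the root uses that edge.

**Lemma 2** *Suppose $P_j(v,S)$ ends in state $S^*$, and $M$ is open for $S^*$. Let $b\ge1$, and let $T$ be a tree rooted at $v$ that contains $M$ and has fewer than $b^j$ members of $M$ below each edge. Then*

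$$\lambda|M|\le jb\,c(T).$$

**Proof:** We use induction on $j$. If $j=0$, then $M\subseteq\{v\}$. The set $\{v\}$ is not open after line 2, so $M$ is empty.

Let $j\ge1$. While some edge of the remaining tree has at least $b^{j-1}$ members of $M$ below it, delete a lowest such edge and set aside the subtree under it as a *piece*. What finally remains at $v$ is also a piece. Write $T_u$ for the piece with root $u$, and $M_u$ for the members of $M$ in it. Each edge of $T_u$ has fewer than $b^{j-1}$ members of $M_u$ below it.

Every piece other than $T_v$ contains at least $b^{j-1}$ members of $M$, so each edge of $T$ has fewer than $b$ roots of pieces below it. Bounding $c(v,u)$ by the cost of the path in $T$ and summing over the pieces gives

$$\sum_u c(v,u)\le b\,c(T). \tag{2}$$

Fix a piece $T_u$, and let $S'$ be the state returned by the trial of $u$ in line 4. If the trial was kept, then $S'\subseteq S^*$, so $M_u$ is open for $S'$ by (F1). Otherwise its gain was at most $c(v,u)/\lambda$. It started from a subset of $S^*$, so by (F1) and (F2), deleting at most $c(v,u)/\lambda$ members of $M_u$ leaves a set open for $S'$. In either case the induction hypothesis, applied to this trial and the tree $T_u$, gives

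$$\lambda|M_u|\le c(v,u)+(j-1)\,b\,c(T_u).$$

Sum over the pieces, which partition $M$ and share no edges, and apply (2). ■

**Theorem 1** *For every integer $i\ge2$,* D-STEINER$(k,r,X)$ *can be approximated within $2(i+1)^3k^{1/(i+1)}$ in time $O(n^ik\log(ik))$. The implied constant is absolute.*

**Proof:** Put $h=i+1$, and suppose $P_h(r,S)$ ends in state $S^*$. For $1\le t\le k-|S^*|$, choose a set of $t$ terminals of $T_{OPT}$ that is open for $S^*$. Lemma 2 applies for every $b>t^{1/h}$, so $\lambda t\le h\,t^{1/h}C_{OPT}$. Together with (1), this makes $P_h$ a priced procedure with $\alpha=h$ and $\beta(t)=h\,t^{1/h}$. By Lemma 1, $O(\log(ik))$ calls give ratio

$$2h^2\sum_{t=1}^k t^{1/h-1}\le2h^3k^{1/h}.$$

For the running time, list the $k$ nearest terminals of every vertex in advance, in total time $O(n^2k)$. Let $P_1(v,S)$ try those of $v$ first. Afterwards, either the state has $k$ members or one of these terminals was refused because its distance is at least $\lambda$. In both cases all further trials would be discarded, so we omit them.

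A call to $P_{i+1}$ leads to $n^i$ calls to $P_1$, and hence to $O(n^ik)$ trials in all. Store the current edges and terminals on a stack, with a membership array for the terminals, and discard a trial by popping what it pushed. Each trial then takes constant amortized time. ■

Theorem 1 has a smaller exponent of $k$ than the ratio in [4], so only bounded $k$ remains. For this we use the dynamic program of Dreyfus and Wagner [6]. Monien's representative families [13] take care of the case $|X|>k$.

**Lemma 3** D-STEINER$(k,r,X)$ *can be solved exactly in time $k^{O(k)}n^2$.*

**Proof:** For $p=1,\dots,k$ and each $v$, consider the pairs $(H,Z)$ in which $Z$ is a set of $p$ terminals and $H$ is an edge set of finite cost reaching $Z$ from $v$. We build a list $L(v,p)$ of such pairs with the following property: for every set $Q$ of at most $k-p$ terminals, it contains a cheapest pair with $Z\cap Q=\emptyset$, if there is one. Then $L(r,k)$ contains an optimum.

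For $p=1$ the candidates are the single edges from $v$ to terminals, with loops allowed. For $p>1$ a candidate combines an edge $(v,u)$ with members of $L(u,q)$ and $L(u,p-q)$ whose terminal sets are disjoint, where $u\in V$ and $0<q<p$.

These candidates suffice. Take a cheapest pair avoiding $Q$, with $H$ a tree, and let $u$ be the lowest common ancestor of $Z$. The subtree at $u$ splits into two edge-disjoint trees rooted at $u$, carrying nonempty sets $Z_1,Z_2$ that partition $Z$. Replace the first by a listed pair $(H_1,Z_1')$ avoiding $Q\cup Z_2$, and then the second by a listed pair avoiding $Q\cup Z_1'$. By induction, neither replacement need increase the cost.

To form the list, keep a cheapest candidate and, for each of its $p$ terminals, recurse on the candidates avoiding that terminal, down to depth $k-p$. Whenever the kept candidate meets $Q$, one of the branches excludes a further member of $Q$. Hence a cheapest candidate avoiding $Q$ is kept. Each list has at most $k^k$ members, so each of the $nk$ lists takes time $k^{O(k)}n$ to build. ■

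We now have the main theorem of [4], with a smaller dependence on $k$ in the running time.

**Theorem 2** *For every fixed integer $i>1$,* D-STEINER$(k,r,X)$ *can be approximated within $i(i-1)k^{1/i}$ in time $O(n^ik\log k)$, and in particular in time $O(n^ik^{2i})$.*

**Proof:** If $k<(9(i+1))^{i(i+1)}$, Lemma 3 finds an optimum in time $O(n^2)$. Otherwise $k^{1/i}\ge9(i+1)k^{1/(i+1)}$. Since $9i(i-1)\ge2(i+1)^2$ for $i\ge2$, we get

$$i(i-1)k^{1/i}\ge2(i+1)^3k^{1/(i+1)},$$

and Theorem 1 applies. ■

## 4 Quasi-Polynomial Time

At $i=\lceil\log k\rceil+1$, Theorem 1 gives ratio $O(\log^3k)$. One of the logarithms arises because (2) charges the same edges again at every level. Following Chekuri and Pál [5] and Ghuge and Nagarajan [7], we avoid this by requiring one call to reach the root of another.

Two changes shorten the argument of [7]. A fixed price removes the guessing of budgets; we subtract a scaled reward from the cost, as in [14]. Splitting also at a lowest common ancestor, in the spirit of formula balancing [3], leaves each call with a single required vertex $z$.

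> 1. **if** $j=0$ **then** claim $v$ and **return** $(\{(v,z)\},S)$
> 2. **for** each $(w,u)\in V\times V$
> 3. &emsp; starting from $S$ and passing the state along, run $R_{j-1}$ on the six pairs $(v,w),\ (w,z),\ (w,u),\ (u,u),\ (u,u),\ (u,u)$
> 4. &emsp; form a candidate $(H,S')$ from the union of their edges and the last state
> 5. **return** a candidate minimizing $c(H)-(j+1)\lambda\,|S'\setminus S|$

Figure 2: Algorithm $R_j(v,z,S)$

By induction, $R_j(v,z,S)$ returns an extension from $v$ that also reaches $z$.

**Lemma 4** *Let $M$ be open for $S$, with $|M\setminus\{v\}|<2^j$. Let $T$ be a tree rooted at $v$ that contains $z$ and $M$. If $R_j(v,z,S)$ returns edges $H$ with gain $g$, then*

$$c(H)-(j+1)\lambda g\le c(T)-\lambda|M|.$$

**Proof:** For $j=0$ we have $c(v,z)\le c(T)$ and $g\ge|M|$. Let $j\ge1$ and $s=2^{j-1}$. The *weight* of a set of vertices is the number of members of $M\setminus\{v\}$ in it.

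Walk down from $v$ as long as some child subtree has weight at least $s$, always entering such a subtree, and let $u$ be the last vertex. Each child subtree of $u$ has weight less than $s$, and so does the set of vertices outside the subtree of $u$. Group the child subtrees of $u$, merging two groups whenever their total weight is less than $s$. At most three groups remain, since four would weigh at least $2s$. Attached to $u$, they give three trees rooted at $u$, some of which may be the single vertex $u$.

Let $w$ be the lowest common ancestor of $u$ and $z$. We split $T$ into six edge-disjoint trees, one for each pair in line 3. Each is rooted at the first vertex of its pair and contains the second. The pair $(v,w)$ receives $T$ without the proper descendants of $w$.

- If $w\ne u$, then $(w,u)$ receives the branch at $w$ leading to $u$, without the proper descendants of $u$. The pair $(w,z)$ receives $w$ with its other branches. The pairs $(u,u)$ receive the three trees at $u$.
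- If $w=u$, then $(w,z)$ receives one of the three trees at $u$ that contains $z$. The last four pairs receive the other two trees and two copies of the single vertex $u$.

Assign each member of $M$ to one part containing it, with $v$ and $u$ going to parts of which they are the root. Each part is assigned fewer than $s$ members besides its root.

Consider the candidate for $(w,u)$, with edges $H'$, gain $g'$ and final state $S'$. By (F2), some $M'\subseteq M$ with $|M'|\ge|M|-g'$ is open for $S'$. By (F1), it is open at the start of all six calls. Apply the induction hypothesis to each call, with its part of $T$ and its share of $M'$. Adding the six inequalities gives

$$c(H')-j\lambda g'\le c(T)-\lambda|M'|\le c(T)-\lambda|M|+\lambda g'.$$

This candidate satisfies the lemma, and therefore so does the one chosen in line 5. ■

**Theorem 3** D-STEINER$(k,r,X)$ *can be approximated within $2(2+\log k)(1+\ln k)$ in time $O(n^{3\log k})$.*

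**Proof:** Let $j=\lfloor\log k\rfloor+1$, so that $k<2^j$. Given a price and a state, call $R_j(r,r,\cdot)$ repeatedly, passing the state along, until a call has gain zero. This takes at most $k+1$ calls.

Lemma 4 with $T=\{r\}$ and $M=\emptyset$ shows that each call costs at most $(j+1)\lambda$ times its gain. Applied to the last call, with $T_{OPT}$ and an open set of size $t$, it gives $0\le C_{OPT}-\lambda t$. We thus have a priced procedure with $\alpha=j+1$ and $\beta(t)=1$, and Lemma 1 gives the ratio.

The time is $(6n^2)^jn^{O(1)}$, which is $O(n^{2\log k+a})$ for an absolute constant $a$. This meets the bound when $\log k\ge a$. For smaller $k$, use Lemma 3. ■

## 5 Conclusions

The polynomial-time $O(k^\epsilon)$ approximation for Directed Steiner tree needs only the acceptance test of Figure 1, the induction of Lemma 2, and doubling of the price. Theorems 2 and 3 recover the bounds stated in [4] for fixed $i$ and for quasi-polynomial time.

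We have not proved the exact ratio $i(i-1)k^{1/i}$ in time $O(n^ik^{2i})$ with an implied constant independent of $i$. The corrected argument of [4] does not give this either. The result of [2] comes within a constant factor in the ratio and a polynomial factor in the time. It would be interesting to obtain that uniform bound from a recursion as simple as Figure 1.
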